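# The Price of State-Dependent Penalties in Constraint Inference on Grid Worlds

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian Inverse Constraint Reinforcement Learning (BICRL) assumes that all constraint states share one penalty. We determine how far this assumption can be relaxed in discounted grid worlds with a Boltzmann demonstrator. The dynamics, nominal reward and rationality are known, there are no terminal states, and one cell next to a wall is known to be free. For every floor plan with $n$ cells, we find the minimax number of demonstrated actions needed to recover the constraints exactly, up to constants that depend on the model parameters but not on the plan. *(1)* A shared penalty costs $\Theta(n\log n)$ demonstrations, and so do state-dependent penalties in $[1,\kappa]$ when $\kappa<2$. *(2)* Once $\kappa\ge2$, geometry sets the cost. It is a weighted ball-packing number for active queries and the Matthews cover-time bound for queries fixed in advance. On a three-lane highway, both are $\Theta(n^2)$. *(3)* In this second regime, active learning saves at most a factor $O(\log^2 n)$ over the best fixed queries, and an explicit maze attains that factor. We also identify the regime of every compact set of positive penalties.

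## 1 Introduction

When the reward of a task is known, a demonstrator's detours reveal which states it avoids. Papadimitriou, Anwar and Brown built BICRL on this observation. It infers a binary constraint label for every state, together with one penalty common to all constraints. In their grid worlds, BICRL classifies states more accurately than two variants with a separate penalty at each state, one continuous (BCPR) and one discrete (BDPR). They also find that active queries outperform random ones, and they leave better query rules to future work.

A shared penalty is a strong assumption, since a staircase and a rug need not be equally undesirable. It is therefore natural to ask whether a better algorithm could drop the assumption at no cost, and how much a better query rule could gain. We answer both questions in the minimax sense for their grid dynamics, without terminal states.

An action reveals differences between nearby values, and hence differences between nearby penalties. If all penalties lie in $[1,\kappa]$ with $\kappa<2$, a drop of size one must lead from a constrained cell to a free cell. If $\kappa\ge2$, the same drop could lead from penalty $2$ to penalty $1$. The learner must then find the absolute level, which can drift too slowly to be noticed locally.

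We turn this ambiguity into lower bounds that hold for every learner. We match them, on every floor plan, with an algorithm that uses a constant number of rounds of queries. Table 1 shows three consequences.

**Table 1:** Order of the number of demonstrations needed for exact recovery in the model of Section 3.

| Floor plan | Shared penalty, or $[1,\kappa]$ with $\kappa<2$ | $\kappa\ge2$, active | $\kappa\ge2$, best fixed queries |
|---|---|---|---|
| Square room | $n\log n$ | $n\log n$ | $n\log^2n$ |
| Maze of Theorem 3 | $n\log n$ | $n\log n$ | $n\log^3n$ |
| Three-lane highway | $n\log n$ | $n^2$ | $n^2$ |

## 2 Related Work

**Constraint Inference:** Scobee & Sastry (2020) infer constraints by maximum likelihood, and Qiu et al. (2025) choose informative start and goal states. Yue et al. (2025) bound from above the samples needed to estimate the set of costs consistent with an optimal expert. To our knowledge, no matching bounds were known for recovering the constraint set from a Boltzmann demonstrator.

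**Inverse RL:** Lower bounds exist for learning from optimal experts (Komanduru & Honorio, 2021; Metelli et al., 2023) and for local parameter estimation (Schlaginhaufen & Kamgarpour, 2026). Bajgar et al. (2025) actively query a Boltzmann expert to learn a near-optimal policy, with an upper bound quadratic in the number of states. These works have different targets and do not characterize the cost of each environment. Like Bajgar et al. (2024), we recover rewards from values through the Bellman equation.

**Pairwise Measurements on Graphs:** Effective resistance governs score estimation from pairwise comparisons (Hendrickx et al., 2019; Chen, 2023), and our estimates along electrical flows follow that idea. Exact recovery of discrete labels was studied by Abbe et al. (2014) and Chen et al. (2016), and our $n\log n$ regime is in their spirit. Our second regime concerns the zero set of a continuous signal, observed through a planner. One of its rates is the bound of Matthews (1988), in the form that Kahn et al. (2000) showed to approximate the cover time within $O((\log\log n)^2)$.

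## 3 Constraint Inference with State-Dependent Penalties

### 3.1 Preliminaries

A *floor plan* is a connected subgraph $G=(S,E)$ of the lattice $\mathbb Z^2$ with $2\le n=|S|<\infty$. Missing edges are walls, and $d$ denotes distance in $G$. For each of the four directions $b$, let $s^b$ be the neighbor of $s$ in that direction, or $s$ itself if a wall intervenes.

As in BICRL, action $a$ moves in direction $a$ with probability $1-2\epsilon$ and in each perpendicular direction with probability $\epsilon$. We assume $0\le\epsilon<1/4$. The matrix $K=(K_{ab})$ of these probabilities has eigenvalues $1,1-2\epsilon,1-2\epsilon,1-4\epsilon$, so it is invertible.

A step that ends at $x$ earns $r(x)-\delta(x)$. The nominal reward $r$ is known, with $|r|\le r_{\max}$. The penalty $\delta\ge0$ is unknown, and the constraint set is $C=\{x:\delta(x)>0\}$. For known $\gamma\in(0,1)$, the optimal values satisfy

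$$W(x)=r(x)-\delta(x)+\gamma V(x),\qquad Q(s,a)=\sum_bK_{ab}W(s^b),\qquad V(s)=\max_aQ(s,a).\tag{1}$$

A *query* at $s$ returns an independent action from $\pi_\delta(a\mid s)\propto e^{\beta Q(s,a)}$, where $\beta>0$ is known. One cell $o$ next to a wall, such as a goal in a corner, is known to have $\delta(o)=0$.

### 3.2 Problem Statement

We choose units so that the smallest possible positive penalty is $1$, and we consider two kinds of models.

- In the **shared model** of BICRL, $\delta=\lambda\mathbb I_C$ for an unknown $\lambda\in[1,\kappa]$.
- In the **$\Lambda$-model**, each $\delta(x)$ with $x\ne o$ is an arbitrary element of $\{0\}\cup\Lambda$. Here $\Lambda$ is a known compact set with minimum $1$ and maximum $\kappa$.

Finite sets $\Lambda$ are the analogue of BDPR, and intervals are the analogue of BCPR.

A learner *succeeds* if it outputs $C$ with probability at least $0.9$ for every $\delta$ in the model. Let $m_{\rm act}$ be the smallest query budget of a successful learner. Define $m_{\rm fix}$ likewise when the queried cells must be chosen in advance, and $m_{\rm unif}$ when every cell must be queried equally often. Then $m_{\rm act}\le m_{\rm fix}\le m_{\rm unif}$. An active learner can simulate trajectories, so lower bounds on $m_{\rm act}$ also apply to the total length of demonstrated trajectories.

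Constants in $O$, $\lesssim$ and $\asymp$ may depend on $\beta,\gamma,\epsilon,r_{\max},\kappa$ and $\Lambda$. They never depend on $G$, $o$ or $r$.

### 3.3 Peeling Algorithm

Color the cells like a chessboard. For $\chi\in\{0,1\}$, let $S_\chi$ consist of the cells of color $\chi$ together with $o$. Lemma B.1 estimates $\delta(x)-\delta(y)$ for any $x,y\in S_\chi$. Adding such estimates along a tree would accumulate errors, so Algorithm 1 propagates only labels. Its trees may link any two cells.

---
**Algorithm 1** Peeling, run for each color $\chi$

1. Set $A=S_\chi$.
2. Repeat $\lfloor4\kappa\rfloor+1$ times:
   - Choose a tree on $A$ rooted at $o$.
   - From fresh answers, compute an estimate $\Delta(x)$ of $\delta(x)-\delta(\mathrm{parent}(x))$ for each $x\in A\setminus\{o\}$.
   - If $\Delta(x)>1/2$, label $x$ as constrained.
   - If $|\Delta(x)|\le1/2$, record that $x$ has the same label as its parent.
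   - Replace $A$ by $\{o\}\cup\{x:\Delta(x)<-1/2\}$.
3. Label the remaining cells as free and resolve the records.

---

The active version uses minimum spanning trees for $d$. The fixed-query version uses farthest-point trees for effective resistance.

### 3.4 Theoretical Properties

The regime depends on the difference set $\Lambda-\Lambda=\{\lambda-\lambda':\lambda,\lambda'\in\Lambda\}$.

**Theorem 1.** *In the shared model, and in every $\Lambda$-model with $[0,1]\not\subseteq\Lambda-\Lambda$, every floor plan satisfies*
$$m_{\rm act}\asymp m_{\rm fix}\asymp m_{\rm unif}\asymp n\log n.$$

The remaining case involves two geometric quantities. Let $B(x,\ell)=\{y:d(x,y)<\ell\}$ and define

$$\Psi(G)=\max\sum_{j=1}^k\ell_j^2\log(2j).\tag{2}$$

The maximum is over all families of disjoint balls $B(x_j,\ell_j)$ with integer radii $\operatorname{diam}G\ge\ell_1\ge\dots\ge\ell_k\ge1$. Taking all singletons, or a single ball, gives $\Psi(G)\gtrsim n\log n+(\operatorname{diam}G)^2$.

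For positive edge conductances $w$ with effective resistance $R_w$, define the Matthews bound

$$M(G,w)=\|w\|_1\max_{A\subseteq S,\ |A|\ge2}\Big(\log|A|\min_{x\ne y\in A}R_w(x,y)\Big).\tag{3}$$

It does not change when $w$ is rescaled.

**Theorem 2.** *In every $\Lambda$-model with $[0,1]\subseteq\Lambda-\Lambda$, every floor plan satisfies*
$$m_{\rm act}\asymp\Psi(G),\qquad m_{\rm fix}\asymp\inf_wM(G,w),\qquad m_{\rm unif}\asymp M(G,\mathbf 1).$$

Appendix A proves the lower bounds, and Appendix B proves the upper bounds.

For $\Lambda=[1,\kappa]$, the transition occurs exactly at $\kappa=2$. Every finite $\Lambda$ falls under Theorem 1, so discrete penalties have the same order of cost as a shared one. The measure of $\Lambda$ does not determine the regime: the middle-thirds Cantor set in $[1,2]$ has measure zero and falls under Theorem 2.

### 3.5 Active Constraint Learning

In the regime of Theorem 1, no query rule improves on uniform sampling by more than a constant factor in the worst case. In the other regime, adaptivity can help, and Appendix C determines its largest possible benefit.

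**Theorem 3.** *In every $\Lambda$-model with $[0,1]\subseteq\Lambda-\Lambda$, every floor plan satisfies $m_{\rm fix}\lesssim m_{\rm act}\log^2n$. For each $n=16^k$ with $k\ge1$, there is a floor plan with $m_{\rm act}\asymp n\log n$ and $m_{\rm fix}\asymp n\log^3n$.*

## 4 Rooms, Highways and Sub-Tasks

The formulas of Theorem 2 can be evaluated on all rectangles.

**Corollary 4.** *In every $\Lambda$-model with $[0,1]\subseteq\Lambda-\Lambda$, the full $n_1\times n_2$ grid with $n_1\le n_2$ satisfies*
$$m_{\rm act}\asymp n\log n+n_2^2,\qquad m_{\rm fix}\asymp m_{\rm unif}\asymp n\log n\,\log(2n_1)+n_2^2.$$

Hierarchical BICRL collects demonstrations of different tasks in sub-domains. Once every cell can be queried, sub-tasks without terminal states do not improve the rates.

**Corollary 5.** *The lower bounds of Theorems 1 and 2 remain valid if each query may also specify the nominal reward and the subgraph of $G$ on which the demonstrator plans.*

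This is compatible with the reported gains of Hierarchical BICRL, since its baseline observes only trajectories of one global task.

## 5 Conclusion

In our model, the shared penalty of BICRL can be replaced by penalties in any fixed range of ratio below two without changing the order of the sample complexity. At ratio two, the cost on a highway rises from $n\log n$ to $n^2$, however the queries are chosen. In this harder regime, shortest-path geometry determines the active cost and electrical geometry determines the non-adaptive cost.

## 6 Limitations and Future Directions

Our results concern worst-case exact recovery. The upper bounds use our own estimators, and we make no claim that BICRL's posterior or its variance-based query rule attains them. The constants are not optimized. They can be exponential in $\beta(r_{\max}+\kappa)/(1-\gamma)$, and for $\Lambda=[1,\kappa]$ the upper bound of Theorem 1 diverges as $\kappa\uparrow2$. Additional cells known to be free, or terminal states chosen by the learner, would supply more reference levels and could lower the rates.

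## A Proofs of the Lower Bounds

### A.1 Preliminaries

Orient the edges arbitrarily, and let $\nabla_ef$ be the value of $f$ at the tail of $e$ minus its value at the head. Write $\mathcal E_w(f)=\sum_ew_e(\nabla_ef)^2$ and $w_s=\sum_{e\ni s}w_e$. Let $d(s,e)$ be the distance from $s$ to the nearer endpoint of $e$. We use the following standard facts (Lyons & Peres, 2016).

**(E1)** $R_w$ is a metric and is nonincreasing in $w$. For nonconstant $f$, we have $R_w(x,y)\ge(f(x)-f(y))^2/\mathcal E_w(f)$.

**(E2)** Among unit flows $\theta$ from $x$ to $y$, the electrical flow minimizes $\sum_e\theta_e^2/w_e$. The minimum is $R_w(x,y)$, and the electrical flow has $|\theta_e|\le1$.

**(E3)** For $x\in A$, let $f_x$ equal $\mathbb I_{\{x\}}$ on $A$ and be harmonic elsewhere. Then $f_x\ge0$ and $\sum_{x\in A}f_x=1$. The network reduced to $A$ has the same effective resistances, and its conductances $c_{xy}\ge0$ satisfy $\mathcal E_w(f_x)=\sum_{y\ne x}c_{xy}$. Foster's theorem gives $\sum_{\{x,y\}}c_{xy}R_w(x,y)=|A|-1$.

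### A.2 Slow Changes Are Hard to Detect

**Lemma A.1.** *For all $\delta,u:S\to\mathbb R$ and $s\in S$, with $c_0=\beta^2/(2(1-\gamma)^4)$,*
$$\mathrm{KL}\big(\pi_\delta(\cdot\mid s)\,\big\|\,\pi_{\delta+u}(\cdot\mid s)\big)\le c_0\sum_e\gamma^{d(s,e)}(\nabla_eu)^2.$$

*Proof.* Along any trajectory $X_0=s,X_1,\dots$,
$$\sum_{t\ge0}\gamma^tu(X_{t+1})=\frac{u(s)}{1-\gamma}+\frac1{1-\gamma}\sum_{t\ge0}\gamma^t\big(u(X_{t+1})-u(X_t)\big).$$
Let $g_t=\max\{|\nabla_eu|:d(s,e)\le t\}$. The last term has absolute value at most $z=(1-\gamma)^{-1}\sum_t\gamma^tg_t$. This holds under every policy, so for all $a$,
$$\Big|Q_{\delta+u}(s,a)-Q_\delta(s,a)+\frac{u(s)}{1-\gamma}\Big|\le z.$$
The divergence equals $\log\mathbb Ee^{\xi}-\mathbb E\xi$, where $\xi=\beta(Q_{\delta+u}-Q_\delta)(s,a)$ and $a\sim\pi_\delta(\cdot\mid s)$. Hoeffding's lemma bounds it by $\beta^2z^2/2$. Finally, Cauchy–Schwarz gives
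$$z^2\le(1-\gamma)^{-3}\sum_t\gamma^tg_t^2\le(1-\gamma)^{-4}\sum_e\gamma^{d(s,e)}(\nabla_eu)^2.\qquad\square$$

Call $h_1,\dots,h_k:S\to[0,1]$ a *bump family* if their supports are disjoint, they vanish at $o$, and each $h_i$ equals $1$ at some cell $x_i$. The next proof combines Assouad's hypercube method with the usual change of measure for adaptive sampling (Kaufmann et al., 2016).

**Lemma A.2.** *Suppose $[0,1]\subseteq\Lambda-\Lambda$ and a learner succeeds with $m$ queries. For every bump family, there are conductances $w$ with $\|w\|_1\lesssim m$ and*
$$\sum_{i=1}^ke^{-\mathcal E_w(h_i)}\le\frac12.\tag{4}$$
*For fixed queries, one positive $w$ works for all bump families. For uniform queries, it can be taken constant. If every $h_i$ is the indicator of a single cell, the conclusion holds in all models of Section 3.2.*

*Proof.* For each $z\in[0,1]$, choose $\phi(z)\in\Lambda$ with $\phi(z)+z\in\Lambda$. Set $\delta_0(x)=\phi(h_i(x))$ if $x\in\operatorname{supp}h_i\setminus\{x_i\}$ for some $i$, and $\delta_0(x)=0$ otherwise. For $\sigma\in\{0,1\}^k$, the penalty
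$$\delta_\sigma=\delta_0+\sum_i\sigma_ih_i$$
belongs to the model. Its constraint set $C_\sigma$ contains $x_i$ exactly when $\sigma_i=1$. For single-cell indicators, $\phi$ is not needed and $\delta_\sigma$ is $\{0,1\}$-valued, so it belongs to every model.

Let $P_\sigma$ be the law of the interaction under $\delta_\sigma$, and let $\hat C$ be the output. Write $\sigma^i$ for $\sigma$ with bit $i$ flipped, and put $D_{\sigma,i}=\mathrm{KL}(P_\sigma\|P_{\sigma^i})$. Data processing gives
$$D_{\sigma,i}\ge0.9\log\frac1{P_{\sigma^i}(\hat C=C_\sigma)}-\log2,$$
and hence $P_{\sigma^i}(\hat C=C_\sigma)\ge\frac14e^{-2D_{\sigma,i}}$. Averaging uniformly over the cube and applying Jensen's inequality,
$$\frac14\sum_ie^{-2\operatorname{avg}_\sigma D_{\sigma,i}}\le\operatorname{avg}_\sigma\sum_iP_{\sigma^i}(\hat C=C_\sigma)=\operatorname{avg}_\sigma\sum_iP_\sigma(\hat C=C_{\sigma^i})\le0.1.$$

Let $N_s$ be the number of queries at $s$, and set
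$$w_e=2c_0\operatorname{avg}_\sigma\sum_s\gamma^{d(s,e)}\,\mathbb E_\sigma N_s.$$
The chain rule and Lemma A.1 give $2\operatorname{avg}_\sigma D_{\sigma,i}\le\mathcal E_w(h_i)$, which proves (4).

Only $O((t+1)^2)$ edges lie within distance $t$ of a cell, so $\|w\|_1\lesssim m$. For fixed queries, $w$ is positive and does not depend on the bumps. For uniform queries, $w_e\lesssim m/n$, and raising every $w_e$ to this common bound preserves (4). $\square$

### A.3 Lower Bounds in Theorems 1 and 2

**Active queries.** Take disjoint balls $B(x_i,\ell_i)$ that avoid $o$, with nonincreasing radii, and let
$$h_i(y)=\big(1-d(x_i,y)/\ell_i\big)_+.$$
Every edge meets at most two balls, so $\sum_i\ell_i^2(\nabla_eh_i)^2\le2$. By (4), the $j$-th smallest of the energies $\mathcal E_w(h_i)$ is at least $\log(2j)$. The rearrangement inequality gives
$$\sum_j\ell_j^2\log(2j)\le\sum_i\ell_i^2\,\mathcal E_w(h_i)\le2\|w\|_1\lesssim m.\tag{5}$$
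Taking the $n-1$ singletons other than $\{o\}$ proves the lower bound of Theorem 1.

For Theorem 2, take a maximizer of (2) and delete the ball containing $o$, if there is one. The $j$-th remaining radius is at least $\ell_{j+1}$, and $\log(2j-2)\ge\frac12\log(2j)$ for $j\ge2$. Thus (5) gives $m\gtrsim\sum_{j\ge2}\ell_j^2\log(2j)$. Next, apply (5) to the single ball $B(x,d(x,o))$, where $x$ is farthest from $o$. This gives $m\gtrsim(\operatorname{diam}G)^2\ge\ell_1^2$. Hence $m_{\rm act}\gtrsim\Psi(G)$.

**Fixed and uniform queries.** Take $w$ from Lemma A.2. Let $|A|\ge2$ and $\rho=\min_{x\ne y\in A}R_w(x,y)$. By (E3),
$$\sum_{x\in A}\mathcal E_w(f_x)\le2(|A|-1)/\rho.$$
The functions $h_x=(2f_x-1)_+$ have disjoint supports and satisfy $\mathcal E_w(h_x)\le4\mathcal E_w(f_x)$. At most one of them is positive at $o$. Hence $k=|A|-1$ of them form a bump family with average energy at most $8/\rho$.

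Jensen's inequality and (4) give $8/\rho\ge\log(2k)\ge\log|A|$. Since $A$ was arbitrary, $M(G,w)\le8\|w\|_1\lesssim m$. For uniform queries, $w$ is constant, so $M(G,w)=M(G,\mathbf 1)$. $\square$

**Proof of Corollary 5.** Lemma A.1 uses only that each step crosses at most one edge of $G$, and $c_0$ does not depend on $r$. It therefore holds for every allowed query. The remaining arguments are unchanged. $\square$

## B Proofs of the Upper Bounds

### B.1 Comparing Two Cells

**Lemma B.1.** *For all $\eta,\alpha>0$, there is a constant $T$ with the following property. Let $0\le\delta\le\kappa$, let $x\ne y$ lie in $S_\chi$, and let $j\ge1$. Let $\theta$ be a unit flow from $x$ to $y$ with $|\theta_e|\le1$, and let $Z$ be the set of endpoints of its support. Suppose each $s\in Z$ is queried $t_s\ge T\log|Z|$ times, and*
$$v:=\sum_{s\in Z}\sum_{e\ni s}\frac{\theta_e^2}{t_s}\le\frac1{T\log(2j)}.$$
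*Then $\delta(x)-\delta(y)$ can be estimated within $\eta$, with failure probability at most $\alpha/j^2$.*

*Proof.* **Local estimates.** The bias of empirical log-frequencies would accumulate along long flows. We instead use the harmonic-number correction familiar from entropy estimation. Write $H(k)=\sum_{i=1}^k1/i$. For $N\sim\mathrm{Bin}(t,p)$,
$$\mathbb EH(N)=\int_0^p\frac{1-(1-z)^t}{z}\,dz=H(t)-\sum_{i=1}^t\frac{(1-p)^i}{i}.$$
Thus $H(N)-H(t)$ estimates $\log p$ with bias at most $(1-p)^t/p$.

Since $|Q|\le(r_{\max}+\kappa)/(1-\gamma)$, all action probabilities are at least some constant $p_0>0$. Given the action counts $N_a$ from $t=t_s$ queries at $s$, set
$$Y_s=\beta^{-1}K^{-1}\Big(H\big(\max\{N_a,\lceil p_0t/2\rceil\}\big)-H(t)\Big)_a.$$
This estimates $\mu_s=\beta^{-1}K^{-1}\log\pi_\delta(\cdot\mid s)$. Each truncation is active with probability at most $e^{-p_0t/8}$. Hence $\|\mathbb EY_s-\mu_s\|\lesssim e^{-ct_s}$ for a constant $c>0$. Changing one answer changes $Y_s$ by $O(1/t_s)$.

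By (1) and $K\mathbf 1=\mathbf 1$, the vector $\mu_s$ equals $(W(s^b))_b$ plus a multiple of $\mathbf 1$.

**The two colors.** For each $s\ne o$, choose a neighbor $s'$, and put $o'=o$. Because $o$ touches a wall, every $s'$ has the form $s^b$. For each color $i$, let $W_i(s)=W(s)$ if $s$ has color $i$, and $W_i(s)=W(s')$ otherwise.

If $\{s,z\}$ is an edge and $z$ has color $i$, then $W_i(z)-W_i(s)=W(z)-W(s')$. This is a difference of two entries of $\mu_s$. So for $U=W_\chi-\gamma W_{1-\chi}$, each $\nabla_eU$ is a linear function, with bounded coefficients, of the vectors $\mu$ at the endpoints of $e$.

For $s\in S_\chi$, equation (1) reads
$$\delta(s)=r(s)-U(s)+\gamma F(s),\qquad F(s)=V(s)-W(s')=\max_a(K\mu_s)_a-(\mu_s)_b,$$
where $s'=s^b$. Consequently,
$$\delta(x)-\delta(y)=r(x)-r(y)-\sum_e\theta_e\nabla_eU+\gamma\big(F(x)-F(y)\big).\tag{6}$$
Our estimate replaces each $\mu_s$ in (6) by $Y_s$.

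**The error.** The flow sum has bias $O(\sum_{s\in Z}e^{-ct_s})=O(|Z|^{1-cT})$. Since $|Z|\ge2$, this tends to zero uniformly as $T$ grows. The squared effects of the individual answers on the flow sum add up to $O(v)$.

The term $F(s)$ is Lipschitz in $\mu_s$. Also $t_x,t_y\ge1/(4v)$, because a unit of flow passes through at most four edges at each of $x$ and $y$.

Apply McDiarmid's inequality to the flow sum and to the coordinates of $Y_x$ and $Y_y$. For large $T$, the failure probability is $O(e^{-c'\eta^2/v})=O((2j)^{-c'\eta^2T})$, where $c'>0$ is a constant. This is at most $\alpha/j^2$ once $T$ is large enough. $\square$

In particular, for the flow along a path of length $L$, it suffices to make
$$\lceil2TL\log(2j)\rceil\ \text{ queries at each cell of the path.}\tag{7}$$

### B.2 Upper Bound in Theorem 1

Let $\delta$ and $\hat\delta$ belong to the model, and put $u=|\hat\delta-\delta|$. Wherever their labels differ, $u\ge1$. We claim that $u$ avoids some interval $(g,g+3\eta)\subseteq(0,1)$, where $\eta>0$ depends only on the model.

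- In the $\Lambda$-model, the values of $u$ below $1$ lie in the closed set $\Lambda-\Lambda$, which does not contain $[0,1]$.
- In the shared model, $u$ takes at most one value in $(0,1)$, so $\eta=1/6$ works.

Give each $x\ne o$ a parent two steps closer to $o$, or the parent $o$ if $x$ is adjacent to it. Each cell lies in a common set $S_\chi$ with its parent. By (7) with $j=n$ and $\alpha=0.1$, a total of $O(\log n)$ queries per cell estimates all child–parent differences within $\eta$, with probability at least $0.9$.

Output the support of any $\hat\delta$ in the model that agrees with all these estimates within $\eta$. Then $u(o)=0$, and $u$ changes by at most $2\eta$ from parent to child. It cannot cross the avoided interval, so $u\le g<1$ everywhere. All labels are therefore correct. $\square$

### B.3 Upper Bounds in Theorem 2

**Lemma B.2.** *If every estimate in Algorithm 1 has error at most $1/4$, then all output labels are correct.*

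*Proof.* If $\Delta(x)>1/2$, then $\delta(x)>0$. If $|\Delta(x)|\le1/2$, the penalties of $x$ and its parent differ by less than $1$, so their labels agree. Otherwise $x$ survives, and $\delta(x)<\delta(\mathrm{parent}(x))-1/4$. In that case its parent is not $o$.

By induction, every cell other than $o$ that survives $i$ rounds has penalty at most $\kappa-i/4$. Hence only $o$ survives all rounds. $\square$

The next lemma is a graph version of the packing argument for squared edge lengths of Euclidean spanning trees (Gilbert & Pollak, 1968).

**Lemma B.3.** *Let $L_1\ge L_2\ge\cdots$ be the edge lengths of a minimum spanning tree of $A\subseteq S$ for the metric $d$. Then $\sum_jL_j^2\log(2j)\lesssim\Psi(G)$.*

*Proof.* Root the tree. For a tree edge $e$ of length $L_e$, let $x_e$ be its child endpoint and put $q_e=\lfloor L_e/4\rfloor$. Let $p_e$ be the cell at distance $q_e$ from $x_e$ on a shortest path to its parent.

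Deleting $e$ splits $A$ into two parts at distance at least $L_e$. By the triangle inequality, $p_e$ has distance at least $q_e$ from the child's part and at least $L_e-q_e$ from the other part. Thus $d(p_e,A)=q_e$.

Now take $e\ne f$ with $q_e\ge q_f$. The tree path from $x_e$ to $x_f$ uses $e$ or $f$, so $d(x_e,x_f)\ge4q_f$. Combining this with the distances to $A$,
$$d(p_e,p_f)\ge\max\{3q_f-q_e,\ q_e-q_f\}\ge q_e/2.$$
The balls $B(p_e,\lfloor L_e/16\rfloor)$ with $L_e\ge16$ are therefore disjoint. These edges contribute at most $32^2\,\Psi(G)$. The shorter edges contribute $O(n\log n)\lesssim\Psi(G)$. $\square$

We apply Lemma B.1 with $\eta=1/4$, using index $j$ for the $j$-th edge of each tree. Conditionally on earlier rounds, a round fails with probability at most $\sum_j\alpha/j^2\le2\alpha$. There are $O(1)$ rounds, so by Lemma B.2 a small constant $\alpha$ gives success probability $0.9$. It remains to supply the queries.

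**Active queries.** Use a minimum spanning tree, and estimate its $j$-th longest edge along a shortest path. By (7) and Lemma B.3, each round costs $O(\sum_jL_j^2\log(2j))\lesssim\Psi(G)$.

**Fixed and uniform queries.** Given $w$, rescale it so that the maximum in (3) equals $1$. Then $M(G,w)=\|w\|_1$. For each round, reserve in advance a separate batch of
$$t_s=\lceil4T(\log n+w_s)\rceil$$
queries at every cell $s$.

Order the current set $A$ by farthest-point traversal (Gonzalez, 1985). That is, set $x_0=o$, and let $x_j$ maximize $\rho_j=\min_{i<j}R_w(x_i,x_j)$. The parent of $x_j$ is a minimizing $x_i$. The $\rho_j$ are nonincreasing, so $x_0,\dots,x_j$ have pairwise resistances at least $\rho_j$. Our normalization gives
$$\rho_j\le\frac1{\log(j+1)}\le\frac2{\log(2j)}.$$
By (E2), the electrical flow from $x_j$ to its parent has $v\le2\rho_j/(4T)\le1/(T\log(2j))$, as Lemma B.1 requires.

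The total cost is $O(n\log n+M(G,w))$. More than half of the cells have $w_s\le4\|w\|_1/n$, and (E1) gives $R_w(x,y)\ge1/w_x$ for $x\ne y$. Using these cells in (3) shows that $M(G,w)\gtrsim n\log n$. The cost is thus $O(M(G,w))$.

When $w$ is constant, raising every $t_s$ to their maximum gives uniform queries at the same order of cost. $\square$

## C Geometric Estimates

### C.1 Proof of Theorem 3

**The general bound.** Let $I$ be the least integer with $2^I>\operatorname{diam}G$. Set $A_0=S$, and let $A_i$ be a maximal subset of $A_{i-1}$ with pairwise distances at least $2^i$. Write $k_i=|A_i|$, so that $k_I=1$. For $i<I$, the balls of radius $\lceil2^{i-1}\rceil$ around $A_i$ are disjoint. Hence $4^ik_i\log(2k_i)\lesssim\Psi(G)$.

Start with $w=\mathbf 1$. For each $i<I$, join each $x\in A_i$ to a parent in $A_{i+1}$ by a path of length less than $2^{i+1}$. Add conductance $I\,2^{i+1}\log(2k_i)$ to every edge of that path. Then $\|w\|_1\lesssim I^2\Psi(G)$, and the resistance from $x$ to this parent is at most $1/(I\log(2k_i))$.

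Given any $k\ge2$ cells, take the least $i$ with $k_i<k$. Two of the cells share an ancestor in $A_i$. By the triangle inequality, their resistance is at most $2/\log k$. Thus $M(G,w)\le2\|w\|_1\lesssim\Psi(G)\log^2n$, and Theorem 2 gives the claim.

**The maze.** Define a spanning tree $G_k$ of $\{0,\dots,2^k-1\}^2$, rooted at $o=(0,0)$, as follows. The tree $G_0$ is a single cell. For $k\ge1$, put $h=2^{k-1}$, place a translate of $G_{k-1}$ in each quadrant, and add the edges
$$\{(h-1,0),(h,0)\},\qquad\{(0,h-1),(0,h)\},\qquad\{(h,h-1),(h,h)\}.$$
The parent of each nonroot cell is its left or lower neighbor, so $\operatorname{diam}G_k<4\cdot2^k$.

Consider a ball of radius $\ell\le\operatorname{diam}G_k$. If $4\cdot2^i\le\ell<8\cdot2^i$ for some $i\ge0$, the ball contains a whole copy of $G_i$. So every such ball has at least $\ell^2/64$ cells, and this is trivial for $\ell<4$. Disjoint balls therefore satisfy $\sum_j\ell_j^2\le64n$. This gives $m_{\rm act}\asymp n\log n$.

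**Fixed queries in the maze.** Let $D_e$ be the number of cells below edge $e$ in the rooted tree $G_k$, and let $\Sigma_k=\sum_e\sqrt{D_e}$. When the four copies are joined, no count $D_e$ decreases. The $h$ edges from $(h,0)$ to the root each gain at least $2h^2$ descendants, having had at most $h^2$ before. Therefore
$$\Sigma_k\ge4\Sigma_{k-1}+(\sqrt3-1)4^{k-1},\qquad\text{so}\qquad\Sigma_k\gtrsim k4^k.$$

Take $G=G_{2k}$, which has $n=16^k$ cells and contains $\sqrt n$ disjoint copies of $G_k$. Fix any $w$. At least half of the copies have total conductance at most $2\|w\|_1/\sqrt n$. In such a copy, Cauchy–Schwarz shows that the average resistance from a cell to the copy's root is
$$\frac1{\sqrt n}\sum_e\frac{D_e}{w_e}\ge\frac{\Sigma_k^2}{\sqrt n\sum_ew_e}\gtrsim\frac{n\log^2n}{\|w\|_1}.$$
Here the sums and the counts $D_e$ are taken inside the copy.

From each such copy, choose a cell that attains at least the average. The path between two chosen cells passes through the root of at least one of their two copies. We obtain at least $\sqrt n/2$ cells with pairwise resistances $\gtrsim n\log^2n/\|w\|_1$. Hence $M(G,w)\gtrsim n\log^3n$ for every $w$. Theorem 2 and the general bound now give $m_{\rm fix}\asymp n\log^3n$. $\square$

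### C.2 Proof of Corollary 4

We may assume that $n$ is large, since bounded $n$ is absorbed in the constants.

**Active queries.** A ball of radius $\ell\le\operatorname{diam}G$ contains $\gtrsim\ell\min\{\ell,n_1\}$ cells. In (2), the radii at most $n_1$ therefore contribute $O(n\log n)$. The larger radii sum to $O(n_2)$, so they satisfy $\ell_j\lesssim n_2/j$ and contribute $O(n_2^2)$. The matching lower bound was noted after (2).

**Upper bound for uniform queries.** Spread a unit flow from $x$ uniformly over nested squares whose sides double until they reach $n_1$. The step to side $h$ needs flow $O(1/h)$ on each edge of that square. These amounts sum geometrically on each edge, so the total energy is $O(\log(2n_1))$. Translate the final square along the rows, and collect the flow at $y$ in the same way. If $x$ and $y$ are $D$ columns apart, (E2) gives
$$R_{\mathbf 1}(x,y)\lesssim\log(2n_1)+D/n_1.$$
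Among any $k\ge2$ cells, two have $D\le n_2/(k-1)$. Thus $M(G,\mathbf 1)\lesssim n\log n\log(2n_1)+n_2^2$.

**Lower bound for fixed queries.** We already have $m_{\rm fix}\ge m_{\rm act}\gtrsim n_2^2$. For the other term, fix $w$, put $\ell=\lceil\sqrt{n_1}\rceil$, and define
$$g_x(y)=\Big(1-\frac{\log(1+d(x,y))}{\log(1+\ell)}\Big)_+.$$
There are $O(t+1)$ cells at distance $t$ from any edge $e$. Hence
$$\sum_x(\nabla_eg_x)^2\lesssim\sum_{0\le t<\ell}\frac1{(t+1)\log^2(1+\ell)}\lesssim\frac1{\log(2n_1)}.$$
At least half of the cells $x$ therefore have $\mathcal E_w(g_x)\lesssim\|w\|_1/(n\log(2n_1))$. Among them, greedily choose $\gtrsim n/\ell^2\gtrsim\sqrt n$ cells at pairwise distances at least $\ell$. By (E1), their pairwise resistances are $\gtrsim n\log(2n_1)/\|w\|_1$. Thus $M(G,w)\gtrsim n\log n\log(2n_1)$ for every $w$, and Theorem 2 completes the proof. $\square$
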